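\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\sJ}{\mathsf{J}}
\newcommand{\sK}{\mathsf{K}}

\begin{document}

\title{Minimax Rates and the Range of Honest Adaptation for Quantile Treatment Effects in Regression Kink Designs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\citet{ccs} identify quantile effects of a binary treatment from a kink in the assignment rule. We determine how precisely these effects can be learned when the design density is bounded above and below and the target quantile functions are Lipschitz. Suppose that the latent distributions have H\"older smoothness $s>1$, and that the propensity score has smoothness $r>1$ on each side of a kink of fixed size. The minimax rate is then $n^{-\rho/(2\rho+3)}$ with $\rho=\min\{r,s-1\}$, and knowing the propensity score does not improve it. If $s$ is known and a confidence band must be valid over a H\"older ball of propensity scores of smoothness $r_0\in[1,r]$, its optimal width has the same form with $\rho=\min\{r,s-1,3r_0\}$. Honest bands can therefore adapt to three times the assumed smoothness of the rule, and no further. A single band does so without logarithmic loss. We also give matching upper and lower bounds for kinks of higher order and of vanishing size.
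\end{abstract}

\newpage
\section{Introduction}

Much is known about what a regression kink design identifies. \citet{clpw} treat average effects of a continuous treatment, and \citet{wz} and \citet{sw} cover distributional effects of such a treatment. For a binary treatment, \citet{dong} identifies an average effect and \citet{ccs} identify quantile effects. The binary case is special in that the kinked function, the probability of treatment, reflects behavior and cannot be read off a policy formula. \citet{ccs} need one continuous derivative of this function on each side of the kink for identification, but they assume four for inference. This paper asks how much of that smoothness is needed, and how much of it can be verified from the data.

We answer both questions over H\"older balls, with a design density bounded above and below and Lipschitz target quantile functions. Let $s>1$ be the smoothness of the latent distributions, and let $r>1$ be that of the assignment rule on each side of a kink of fixed size. The minimax rate for the quantile treatment effect is
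\begin{equation}\label{eq:intro}
n^{-\rho/(2\rho+3)},\qquad \rho=\min\{r,\,s-1\}.
\end{equation}
Two natural guesses are therefore wrong. Bounding the numerator and denominator of the local Wald ratio separately suggests $\rho=\min\{r,s\}-1$, which asks for one derivative of the rule too many. One might also expect $r$ to be irrelevant when the rule is known. Yet our lower bound holds with a known rule, and for $r<s-1$ it holds even if the latent distribution is known to be one of two fixed polynomial models. Under the identifying assumptions of \citet{ccs}, there is a single rule for which no rate $o(n^{-1/5})$ can be guaranteed, even with infinitely smooth latent distributions.

Our second finding concerns confidence bands. Suppose that $s$ is known, and that a band must be honest, that is, uniformly valid, over a ball of rules of smoothness $r_0\in[1,r]$. Its optimal expected width at rules of smoothness $r$ is \eqref{eq:intro} with
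\begin{equation}\label{eq:intro2}
\rho=\min\{r,\,s-1,\,3r_0\}.
\end{equation}
Take $s=4$, the smoothness suited to the local cubic estimator of \citet{ccs}. A researcher who assumes only a Lipschitz bound on the rule can then report an honest band that has the optimal width $n^{-1/3}$ whenever the rule has three bounded derivatives on each side. For $s>4$ and $r>3$, assuming so little necessarily costs a power of $n$. Our theorems also cover a jump of any size $\kappa\in(0,1/8]$ in the $k$th derivative of the rule, for $1\le k<\min\{r,s\}$. The minimax rate then has three regimes, and the factor three in \eqref{eq:intro2} becomes $2k+1$.

These results relate to several lines of work. The part of \eqref{eq:intro} that involves $s$ is the classical rate for a derivative \citep{stone}; the new part is the role of the rule. \citet{low} and \citet{ak} show that honest intervals for pointwise functionals cannot adapt over the usual convex and symmetric smoothness classes. The closest work on fuzzy kink designs, \citet{nr} and \citet{dodin}, bounds the smoothness of the two reduced-form regressions separately and guards against the worst-case bias. We borrow their bias-aware treatment of ratios, but we use the restriction that the selection model places across the two regressions. \citet{rv} and \citet{cl} find a factor of two for the adaptation of $L^2$ confidence balls. Like them, we estimate an approximation error from the data, although our target is evaluated at a point. \citet{kbrw} obtain rates for conditional average effects that depend on the smoothness of an unknown propensity score, whereas the dependence here persists when the score is known. \citet{cty} show that an irregular assignment boundary limits the rate of distance-based estimators in bivariate discontinuity designs; our bounds apply to all estimators. To our knowledge, neither \eqref{eq:intro} nor \eqref{eq:intro2} has appeared before.

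Section \ref{sec:lower} proves the lower bounds, and Section \ref{sec:methods} describes procedures that attain them. Appendix \ref{sec:theory} states the guarantees for these procedures. Appendix \ref{sec:additional} treats a fixed rule and a pretest for the local cubic estimator. Appendix \ref{sec:proofs} collects the remaining proofs.

\section{Lower Bounds: the Main Result}\label{sec:lower}

We observe $n$ independent copies of $(Y,D,X)$ from the model of \citet{ccs},
\begin{equation}\label{eq:model}
Y=g(D,X,U),\qquad D=\one\{h(X)\ge V\},
\end{equation}
with potential outcomes $Y^d=g(d,X,U)$. A \emph{structure} consists of $g$, the rule $h$, and the law of $(X,U,V)$. We adopt the usual normalization that $V$ is uniform given $X$ \citep{hv}, so that $h$ is the propensity score. The unobservable $U$ may depend on $(V,X)$. Write
\[
F_d(y)=F_{Y^d|VX}(y|h(0),0),\qquad Q_d(\theta)=\inf\{y:F_d(y)\ge\theta\}.
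\]
The target is $\tau(\theta)=Q_1(\theta)-Q_0(\theta)$ on $\Theta=[a,1-a]$, where $a\in(0,1/2)$. Define
\[
G_1(y,v,x)=\int_0^vF_{Y^1|VX}(y|w,x)\,dw,\qquad G_0(y,v,x)=\int_v^1F_{Y^0|VX}(y|w,x)\,dw .
\]
For $t>0$, let $m(t)=\lceil t\rceil-1$. The H\"older norm $\|f\|_{(t)}$ is the largest among the sup norms of the partial derivatives of $f$ of orders $0,\dots,m(t)$ and the H\"older constants, with exponent $t-m(t)$, of those of order $m(t)$. Thus $t=1$ means Lipschitz. On an interval of length one, this norm is nondecreasing in $t$. Fix $s>1$, $L\ge2$, and a compact interval $\mathcal V$ with $[1/4,3/4]\subset\mathcal V\subset[0,1]$.

\begin{assumption}[The Class $\cM(r)$, $r\ge1$]\label{a:main}\ \newline
(i) $X$ is supported on $[-1,1]$ with a density between $1/L$ and $L$, and $V$ is uniform on $[0,1]$ given $X$.\newline
(ii) $h:[-1,1]\to\mathcal V$ satisfies $\|h\|_{(r)}\le L$ on each of $[-1,0]$ and $[0,1]$.\newline
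(iii) For all $(y,d)$, on $\mathcal V\times[-1,1]$ the function $F_{Y^d|VX}(y|\cdot,\cdot)$ is continuous and $\|G_d(y,\cdot,\cdot)\|_{(s)}\le L$.\newline
(iv) $\|Q_d\|_{(1)}\le L$ on $[a/2,1-a/2]$ for $d\in\{0,1\}$.
\end{assumption}

Part (i) requires no smoothness of the design density. Parts (ii) and (iii) give the rule and the latent distributions separate smoothness indices, and part (ii) makes $h$ continuous at zero. Part (iv) allows distribution functions to be inverted. The classes $\cM(r)$ decrease in $r$ and do not require a kink. For an integer $k$ with $1\le k<\min\{r,s\}$, let $\cK(r,k,\kappa)$ consist of the structures in $\cM(r)$ with
\[
|h^{(k)}(0^+)-h^{(k)}(0^-)|\ge\kappa .
\]
The design of \citet{ccs} has $k=1$.

A band $\mathcal C$ is a family of random intervals $\mathcal C(\theta)$ with lengths $|\mathcal C(\theta)|$. It is \emph{honest} on a class if, under every structure in the class, it contains $\tau(\theta)$ for all $\theta\in\Theta$ with probability at least $1-\alpha$. Our rates are
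\begin{align}
\varepsilon_n&=\min\Big\{1,\ \max\Big\{\kappa^{-1}n^{-\frac{s-k}{2s+1}},\ (n\kappa^2)^{-\frac{r}{2r+2k+1}},\ n^{-\frac12}\kappa^{-\frac{2r+1}{2(r-k)}}\Big\}\Big\},\label{eq:eps}\\
\lambda_n&=n^{-\frac{r_0}{2r_0+1}}.\nonumber
\end{align}
Positive constants $c$ and $C$ may depend on $(s,L,a,r,r_0,k,\alpha)$. They never depend on $n$, a bandwidth, or the structure, and they depend on $\kappa$ only where we say so.

\begin{theorem}[Lower Bounds]\label{th:lower}
Let $1\le k<\min\{r,s\}$, $1\le r_0\le r$, and $\alpha\in(0,1/2)$. The following hold for all $n\ge1$ and $\kappa\in(0,1/8]$.\newline
(i) There are two structures in $\cK(r,k,\kappa)$ with the same rule $h$ such that every estimator satisfies $\E|\hat\tau(1/2)-\tau(1/2)|\ge c\,\varepsilon_n$ under at least one of them.\newline
(ii) Every band that is honest on $\cM(r_0)$ satisfies
\[
\sup_{\cK(r,k,\kappa)}\E|\mathcal C(1/2)|\ge c\,(\varepsilon_n+\lambda_n).
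\]
\end{theorem}

Theorem \ref{th:general} in Appendix \ref{sec:theory} shows that both bounds are attained, uniformly in $\kappa$ and with the supremum over $\theta\in\Theta$ inside the expectation. For fixed $\kappa$, both have the order $n^{-\rho/(2\rho+2k+1)}$, where $\rho=\min\{r,s-k\}$ in part (i) and $\rho=\min\{r,s-k,(2k+1)r_0\}$ in part (ii). Setting $k=1$ gives \eqref{eq:intro} and \eqref{eq:intro2}.

\bigskip\noindent\textbf{Proof of Theorem \ref{th:lower}:}
We use Le Cam's two-point method \citep[see][]{tsybakov} and its version for intervals \citep{low}.

\medskip\noindent\textbf{Step 1: a family of structures.}
Call a smooth function $H$ on $[0,1]\times[-1,1]$ \emph{admissible} if $H(0,\cdot)=0$ and $\|H\|_{(s)}+\|\partial_vH\|_{(s)}\le1/2$. For such an $H$ and a rule $h$ with values in $[1/4,3/4]$, define the structure $S(h,H)$ as follows. The variables $X$, $V$, and $Y^0$ are independent and uniform on $[-1,1]$, $[0,1]$, and $[0,1]$, and
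\[
F_{Y^1|VX}(y|v,x)=y+y(1-y)\,\partial_vH(v,x),\qquad y\in[0,1].
\]
This fits \eqref{eq:model} with $U=(Y^0,Y^1)$. The conditional density of $Y^1$ lies in $[1/2,3/2]$. For $y\in[0,1]$ we have $G_1=vy+y(1-y)H$ and $G_0=(1-v)y$. Hence parts (i), (iii), and (iv) of Assumption \ref{a:main} hold.

The density of $(Y,D,X)$ is $\frac12[h(x)+(1-2y)H(h(x),x)]$ at $d=1$ and $\frac12[1-h(x)]$ at $d=0$. Both are at least $1/16$. Let $\delta$ be the total variation distance between the laws of the sample under $S(h,H)$ and $S(\tilde h,\tilde H)$. Pinsker's inequality and the bound of the Kullback--Leibler divergence by the $\chi^2$ divergence give
\begin{equation}\label{eq:tv}
\delta^2\le4n\int_{-1}^1\Big\{[h(x)-\tilde h(x)]^2+[H(h(x),x)-\tilde H(\tilde h(x),x)]^2\Big\}dx .
\end{equation}
Put $t=\partial_vH(h(0),0)$, so that $F_1(y)=y+ty(1-y)$, and define $\tilde t$ in the same way. The median of $F_1$ lies in $[1/4,3/4]$, where $y(1-y)\ge3/16$, and the density of $\tilde F_1$ is at most $3/2$. Therefore
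\begin{equation}\label{eq:sep}
\xi:=|\tau(1/2)-\tilde\tau(1/2)|\ge|t-\tilde t|/8 .
\end{equation}
For any estimator, the two probabilities of an error of at least $\xi/2$ sum to at least $1-\delta$. A band that is valid under both structures contains both median effects with probability at least $1-2\alpha-\delta$ under either one, so its expected length at the median is at least $(1-2\alpha-\delta)\xi$. It thus suffices to find pairs with $\delta\le(1-2\alpha)/2$ and with $|t-\tilde t|$ of the required order.

\medskip\noindent\textbf{Step 2: a perturbation that vanishes on the kink.}
Let $\pi(x)=\kappa x^k/k!$, $\pi_+(x)=\pi(x)\one\{x\ge0\}$, and
\[
h_*=\tfrac12+\pi_+,\qquad H_*(v,x)=v\,(v-\tfrac12)\,(v-\tfrac12-\pi(x)).
\]
For $e\in[0,1/8]$, considering the two signs of $x$ separately gives
\begin{equation}\label{eq:cross}
|H_*(h_*(x)+e,x)|\le e\,(|\pi(x)|+e),\qquad \partial_vH_*(\tfrac12+e,0)=e+3e^2\ge e .
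\end{equation}
Fix a smooth $\phi:\mathbb R\to[0,1]$ that equals one near zero and vanishes outside $[-1,1]$, and put $\phi_b(x)=\phi(x/b)$. For $b\le1$ and each fixed $\nu>0$, rescaling gives
\begin{equation}\label{eq:scale}
\|\phi_b\|_{(\nu)}\le Cb^{-\nu},\qquad \|\pi\phi_b\|_{(\nu)}\le C\kappa b^{k-\nu}.
\end{equation}
Also, $\|h_*\|_{(\nu)}\le5/8$ on each side of zero. Below, $\gamma\in(0,1/8]$ is a sufficiently small constant.

\medskip\noindent\textbf{Step 3: three pairs with a common rule.}
Define
\begin{equation}\label{eq:beta}
\beta_1=n^{-\frac1{2s+1}},\qquad\beta_2=(n\kappa^2)^{-\frac1{2r+2k+1}},\qquad\beta_3=\kappa^{\frac1{r-k}} .
\end{equation}
The $j$th term in the maximum in \eqref{eq:eps} equals $(n\kappa^2\beta_j^{2k+1})^{-1/2}$. Let $\varepsilon_{n,j}$ be the minimum of this term and one. Each of the following pairs is $S(h,0)$ and $S(h,H)$, and $t$ refers to the latter.

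\emph{Pair 1.} Let $b=\beta_1$, $h=h_*$, and
\[
H(v,x)=\gamma\varepsilon_{n,1}\,v\big(v-\tfrac12-\pi_+(x)(1-\phi_b(x))\big).
\]
The function $\pi_+(1-\phi_b)$ is smooth across zero, and its norm $\|\cdot\|_{(s)}$ is at most $C\kappa b^{k-s}$ by \eqref{eq:scale}. Since $\varepsilon_{n,1}=\min\{1,b^{s-k}/\kappa\}$, the function $H$ is admissible. Here $t=\gamma\varepsilon_{n,1}/2$ and $H(h(x),x)=\gamma\varepsilon_{n,1}h(x)\pi_+(x)\phi_b(x)$.

\emph{Pair 2.} Suppose $b=\beta_2\le\min\{\beta_1,\beta_3\}$. Then $b\le1$ and $\varepsilon_{n,2}=b^r\le\kappa b^k$. Let
\[
h=h_*+\gamma b^r\phi_b,\qquad H=\gamma H_* .
\]
The function $H$ is admissible, and $\|h\|_{(r)}\le5/8+C\gamma\le L$ on each side. By \eqref{eq:cross}, $t\ge\gamma^2\varepsilon_{n,2}$ and $|H(h(x),x)|\le2\gamma^2b^r\kappa b^k\one\{|x|\le b\}$.

\emph{Pair 3.} Suppose $b=M\beta_3\le1$, where $M\ge1$ is a constant. By \eqref{eq:scale}, $\|\pi\phi_b\|_{(r)}\le CM^{k-r}$, and we fix $M$ so that this bound is at most $1/4$. Let
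\[
h=\tfrac12+\pi_+\phi_b,\qquad H(v,x)=\gamma\varepsilon_{n,3}\,v(v-\tfrac12).
\]
Again $H$ is admissible, $t=\gamma\varepsilon_{n,3}/2$, and $H(h(x),x)=\gamma\varepsilon_{n,3}h(x)\pi_+(x)\phi_b(x)$.

In each pair, $h$ takes values in $[1/2,3/4]$ and its $k$th derivative jumps by $\kappa$, so both structures belong to $\cK(r,k,\kappa)$. In Pair $j$ we have $|H(h(x),x)|\le\gamma\varepsilon_{n,j}\kappa b^k\one\{|x|\le b\}$. Thus \eqref{eq:tv} gives $\delta^2\le8M^{2k+1}\gamma^2$, which is as small as we wish.

Use Pair $j$ for an index $j$ that minimizes $\beta_j$, so that $\varepsilon_{n,j}=\varepsilon_n$. This is possible unless $j=3$ and $M\beta_3>1$. In that case $\beta_1\le M\beta_3$, so $\varepsilon_{n,1}\ge M^{-k-1/2}\varepsilon_n$, and we use Pair 1. This proves part (i). Since $\cK(r,k,\kappa)\subset\cM(r_0)$, it also gives the term $\varepsilon_n$ in part (ii).

\medskip\noindent\textbf{Step 4: a pair with different rules.}
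Let $b=n^{-1/(2r_0+1)}$, so that $b^{r_0}=\lambda_n$. Compare
\[
S(h_*,0)\in\cK(r,k,\kappa)\qquad\text{with}\qquad S(h_*+\gamma\lambda_n\phi_b,\ \gamma H_*)\in\cM(r_0).
\]
By \eqref{eq:cross}, both differences in \eqref{eq:tv} are bounded by $\gamma\lambda_n\one\{|x|\le b\}$, so $\delta^2\le16\gamma^2$. Also $|t-\tilde t|\ge\gamma^2\lambda_n$. An honest band therefore has expected length at least $c\lambda_n$ under $S(h_*,0)$. \qed

\bigskip\noindent\textbf{Discussion of Theorem \ref{th:lower}:}
The data reveal $G_d$ only along the graph of $h$, while the target is a derivative across that graph. A kinked graph lies in the union of two crossing curves, and $H_*$ vanishes on both. Now lift the rule by $e$ on a window of width $b$, with $e\le\kappa b^k$. By \eqref{eq:cross}, $H_*$ then moves the target by order $e$ but moves the data only by order $e\kappa b^k$. This is why roughness of the rule matters even when the rule is known. For fixed $\kappa$, the two latent models in Pair 2 are polynomial and do not depend on $n$.

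For fixed $\kappa$, the lift in Pair 2 is large enough to be detected from the treatment data. This leaves room for honest adaptation, up to the undetectable lift in Step 4. Finally, if $\kappa=\kappa_n$ varies with $n$, Theorems \ref{th:lower} and \ref{th:general} show that uniformly consistent estimation is possible if and only if $\kappa_nn^{(\nu-k)/(2\nu+1)}\to\infty$, where $\nu=\min\{r,s\}$. $\triangle$

\section{Estimation and Inference: Attaining the Bounds}\label{sec:methods}

This section describes two procedures, whose guarantees are in Appendix \ref{sec:theory}. Both take $(s,L,a,r_0,\alpha)$ as given. Write $m=m(s)$ and $\|f\|_b^2=(2b)^{-1}\int_{-b}^bf^2$.

For an interval $I\subset[-1,1]$ of length $b$ and a variable $Z$, let $\Pi_IZ$ be the least squares polynomial of a given degree $p$ fitted to the points $(X_i,Z_i)$ with $X_i\in I$. Let $z(t)=(1,t,\dots,t^p)^\top$, $\Sigma=\int_0^1z(t)z(t)^\top dt$, and $t_i=(X_i-\inf I)/b$. The fit is well defined on the observable event
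\[
\cE_I=\Big\{(2L)^{-1}\Sigma\preceq\frac1{nb}\sum_{X_i\in I}z(t_i)z(t_i)^\top\preceq2L\Sigma\Big\}.
\]
When a subsample is used, $n$ in this display is its size. For a bandwidth $b\le1$, put
\[
\cE_b=\cE_{[0,b]}\cap\cE_{[-b,0)},\qquad \sJ Z=\Pi_{[0,b]}Z-\Pi_{[-b,0)}Z,\qquad \sK Z=(\sJ Z)'(0).
\]
Thus $\sJ Z$ is a polynomial, and $\sK Z$ is the usual estimate of a change in slope.

Both bands measure how far the rule is from a piecewise polynomial. Let $\ell$ be the largest power of $1/2$ not exceeding $n^{-1/(2r_0+1)}$, and partition $[-1,1]$ into cells of length $\ell$. On each cell $I$, let $\hat h$ be the fit $\Pi_ID$ of degree $m(r_0)$, clipped to $[0,1]$, or zero if $\cE_I$ fails. Write $u=h-h(0)$ and $\hat u=\hat h-\hat h(0)$. Let $\cQ$ be the set of pairs $q=(q_+,q_-)$ of polynomials of degree at most $m$, with zero constant terms and all coefficients in $[-L,L]$. We identify $q$ with the function equal to $q_+$ for $x\ge0$ and to $q_-$ for $x<0$. Define
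\[
\Delta(b)=\min_{q\in\cQ}\|u-q\|_b,\qquad\hat\Delta(b)=\min_{q\in\cQ}\|\hat u-q\|_b,\qquad\sigma_q=\|q_+-q_-\|_b .
\]

Given estimates $\hat F_d$, let $\hat Q_d(\theta)$ be $\inf\{y:\hat F_d(y)\ge\theta\}$ clipped to $[-L,L]$, and let $\hat\tau=\hat Q_1-\hat Q_0$. Our bands have the form $\hat\tau(\theta)\pm\hat R$. If $\cE_b$ fails or a denominator below is zero, we set $\hat\tau=0$ and $\hat R=4L$.

\medskip\noindent\textbf{Procedure 1 (an ordinary kink).}
Split the sample in halves and compute $\hat u$ from the first half. Let $\hat b$ be the largest minimizer, over $b\in\{1,1/2,1/4,\dots\}$, of
\[
\hat w(b)=(nb^3)^{-1/2}+b^{s-1}+\hat\Delta(b)+\lambda_n .
\]
On the second half, with degree $m$ and bandwidth $\hat b$, compute
\begin{equation}\label{eq:wald}
\hat F_d(y)=\frac{\sK[\one\{Y\le y,D=d\}]}{\sK[\one\{D=d\}]},\qquad \hat R=\min\Big\{4L,\ \frac{C_\alpha\hat w(\hat b)}{|\sK D|}\Big\}.
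\end{equation}

The estimator in \eqref{eq:wald} is the local Wald ratio of \citet{ccs} with a uniform kernel; the bandwidth and the radius are new. The reason they work is that the rule contributes only $\Delta(b)$ to the bias of the ratio, although it can contribute $\Delta(b)/b$ to the bias of each slope. To bound the bias, we thus need only the level of $h$. A level can be estimated under smoothness $r_0$ at the same rate as a slope under smoothness $3r_0$.

\medskip\noindent\textbf{Procedure 2 (a kink of any size and order).}
Use the whole sample, degree $2m-1$, and $b=c_0\min_j\beta_j$, where \eqref{eq:beta} is evaluated with $\min\{r,s\}$ in place of $r$. With $B$ ranging over polynomials of degree at most $m-1$, compute
\begin{align*}
\hat B_{y,d}&=\mathop{\rm arg\,min}_B\big\|\sJ[(\one\{Y\le y\}-B(X))\one\{D=d\}]\big\|_b,\\
\hat\sigma&=\min_{\|B\|_b=1}\|\sJ[B(X)D]\|_b,\\
\hat W&=(nb)^{-1/2}+b^s+\min_{q\in\cQ}\,(\|\hat u-q\|_b+\lambda_n)(\|\hat u-q\|_b+\lambda_n+\sigma_q).
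\end{align*}
Set $\hat F_d(y)=\hat B_{y,d}(0)$ and $\hat R=\min\{4L,\ C_\alpha\hat W/\hat\sigma\}$.

This is a local instrumental variables estimator in which the coefficient on treatment varies with $X$. The idea of combining the changes in several derivatives appears in \citet{dong}. The constants $c_0$ and $C_\alpha$ can be traced through the proofs. We have not optimized them, and our optimality claims concern rates only.

\section{Summary}

Over the classes of Assumption \ref{a:main}, the smoothness of the assignment rule limits the precision of a regression kink design with a binary treatment, whether or not the rule is known. At an ordinary kink of fixed size, the rule needs one derivative fewer than the latent distributions, and the local Wald ratio is rate optimal. Much of the required smoothness can be verified from the treatment data: for known $s$, honest bands attain the minimax rate exactly when $\min\{r,s-1\}\le3r_0$.

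\newpage
\appendix
\section*{Mathematical Appendix}

\section{Estimation and Inference: Formal Theory}\label{sec:theory}

Write $\|\cdot\|_\Theta$ for the sup norm on $\Theta$. The first theorem shows that one band attains \eqref{eq:intro2} for all $r$ at once. The second matches Theorem \ref{th:lower} in full generality. The proofs are in Appendices \ref{sec:pfwald} and \ref{sec:pfgeneral}.

\begin{theorem}[An Honest Adaptive Band]\label{th:wald}
Let $s>1$, $r_0\ge1$, and $\alpha\in(0,1/2)$. There is a constant $C_\alpha$, depending only on $(s,L,a,r_0,\alpha)$, such that Procedure 1 has the following properties for all $n\ge2$.\newline
(i) The band is honest on $\cM(r_0)$.\newline
(ii) For every $r\ge r_0$ with $r>1$ and every $\kappa>0$,
\[
\sup_{\cK(r,1,\kappa)}\E\big[\|\hat\tau-\tau\|_\Theta+\hat R\big]\le Cn^{-\rho/(2\rho+3)},\qquad\rho=\min\{r,s-1,3r_0\},
\]
where $C$ may also depend on $\kappa$.
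\end{theorem}

\begin{theorem}[Kinks of Any Size and Order]\label{th:general}
Under the conditions of Theorem \ref{th:lower}, there are constants $c_0\in(0,1]$, $C_\alpha$, and $C$ such that, for all $n\ge1$ and $\kappa\in(0,1/8]$, the band of Procedure 2 is honest on $\cM(r_0)$ and
\[
\sup_{\cK(r,k,\kappa)}\E\|\hat\tau-\tau\|_\Theta\le C\varepsilon_n,\qquad\sup_{\cK(r,k,\kappa)}\E\hat R\le C(\varepsilon_n+\lambda_n).
\]
\end{theorem}

\begin{remark}
Both bands are valid in finite samples, even if there is no kink. Procedure 1 uses neither $r$ nor $\kappa$. The bandwidth of Procedure 2 is tuned to $(r,k,\kappa)$, but its coverage does not require these values to be correct. Neither procedure is claimed to adapt to $s$.
\end{remark}

\section{Additional Considerations}\label{sec:additional}

\subsection{A Fixed Rule}

The unfavorable rule in Theorem \ref{th:lower} may change with $n$. The next result shows that the bound due to the rule persists, along a subsequence and up to an arbitrarily slow factor, when the whole structure is fixed. It also covers $r=1$.

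\begin{proposition}\label{pr:fixed}
Let $s>1$ and $r\ge1$, and let $\eta_n>0$ tend to zero. There is a rule $h$, continuously differentiable on each of $[-1,0]$ and $[0,1]$ and with $h'(0^+)-h'(0^-)=1/8$, that has the following property. For every sequence of estimators, some structure in $\cM(r)$ with rule $h$ and with infinitely differentiable $F_{Y^d|VX}(y|\cdot,\cdot)$ satisfies
\[
\limsup_{n\to\infty}\PP\big(|\hat\tau_n(1/2)-\tau(1/2)|\ge\eta_nn^{-r/(2r+3)}\big)\ge1/2 .
\]
Conversely, let $s\ge2$. Under any structure in $\cM(1)$ whose rule has unequal one-sided derivatives at zero, the Wald estimator in \eqref{eq:wald} with bandwidth $n^{-1/5}$ satisfies $\|\hat\tau-\tau\|_\Theta=O_p(n^{-1/5})$.
\end{proposition}

The structures in the first part satisfy Assumption 1 of \citet{ccs}, with $V$ ranging over $(0,1)$. For $s\ge2$, the exponent that their identifying conditions on the rule can guarantee is therefore exactly $1/5$. The proof is in Appendix \ref{sec:pffixed}.

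\subsection{A Pretest for the Local Cubic Estimator}

\citet{ccs} use local cubic fits and a bandwidth $b=b_n$ with $nb^3\to\infty$ and $nb^9\to0$. The error of the Wald ratio, multiplied by its denominator, is the sum of a conditionally centered term of order $v_n=(nb^3)^{-1/2}$ and a conditional bias. The largest such bias is
\[
\mathrm{Bias}_n=\one_{\cE_b}\max_d\sup_y\big|\sK[\mu_d(y,X)-F_d(y)p_d(X)]\big|,
\]
where $p_1=h$, $p_0=1-h$, and
\[
\mu_d(y,x)=\PP(Y\le y,D=d\mid X=x)=G_d(y,h(x),x).
\]
Their inference needs this bias to be $o_p(v_n)$. For every bandwidth that they allow, the part of this requirement that concerns the rule can be checked.

\begin{proposition}\label{pr:pretest}
Let $s=4$ and $r_0=1$, and let $b=b_n\le1$ be nonrandom with $nb^3\to\infty$ and $nb^9\to0$. Compute $\hat u$ and the local cubic fits from the whole sample. Let $\mathcal A_n$ be the event $\hat\Delta(b)\le(n^{-1/3}v_n)^{1/2}$. Then, for every $\eta>0$,
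\[
\inf_{\cM(3)}\PP(\mathcal A_n)\to1\qquad\text{and}\qquad\sup_{\cM(1)}\PP\big(\mathcal A_n\cap\{\mathrm{Bias}_n>\eta v_n\}\big)\to0 .
\]
\end{proposition}

No separation between smooth and rough rules is imposed. The proof is in Appendix \ref{sec:pfpretest}.

\section{Auxiliary Lemmas and Proofs}\label{sec:proofs}

\subsection{Auxiliary Lemmas}

The constants in this subsection depend only on $(s,L,a,r_0)$ and the degree of the fits. We repeatedly use the equivalence of norms on polynomials of bounded degree. After rescaling, it shows that $\|f\|_b$, $\sup_{|x|\le b}|f(x)|$, and the largest coefficient of $f$ in the variable $x/b$ or $(x+b)/b$ are comparable, uniformly in $b$. In particular, $|f'(0)|\le C\|f\|_b/b$.

\subsubsection{Division by the Two Branches}

The first lemma is the converse of \eqref{eq:cross}. It bounds the effect of the rule on the bias by the product of its distances from two polynomial branches.

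\begin{lemma}\label{lem:div}
Consider a structure in $\cM(1)$, and fix $q\in\cQ$ and $(y,d)$.\newline
(a) There are polynomials $A$ and $B$, of degrees at most $m$ and $m-1$ and with coefficients bounded by $C$, such that $B(0)=F_d(y)$ and, for $|x|\le1$,
\[
|\mu_d(y,x)-A(x)-B(x)p_d(x)|\le C\big(|x|^s+|u(x)-q_+(x)|\,|u(x)-q_-(x)|\big).
\]
(b) There are polynomials $A_\pm$ of degree at most $m$ such that $A_+'(0)=A_-'(0)$ and, for $0\le\pm x\le1$,
\[
|\mu_d(y,x)-F_d(y)p_d(x)-A_\pm(x)|\le C\big(|x|^s+|x|\,|u(x)-q(x)|\big).
\]
\end{lemma}

\begin{proof}
Let $T(z,x)$ be the Taylor polynomial of degree $m$ of $G_d(y,h(0)+z,x)$ at the origin. Since $|u(x)|\le L|x|$, we have $|\mu_d(y,x)-T(u(x),x)|\le C|x|^s$. View $T$ as a polynomial in $z$ whose coefficients are polynomials in $x$, and divide it by the monic polynomial $(z-q_+)(z-q_-)$:
\[
T(z,x)=A^\circ(x)+B^\circ(x)z+R(z,x)(z-q_+(x))(z-q_-(x)).
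\]
The degrees and coefficients of $A^\circ$, $B^\circ$, and $R$ are bounded by $C$. At $x=0$ the divisor is $z^2$, so
\[
B^\circ(0)=\partial_zT(0,0)=(2d-1)F_d(y).
\]
Delete the terms of $A^\circ$ above degree $m$ and those of $B^\circ$ above degree $m-1$. At $z=u(x)$, this changes the right side by at most $C|x|^{m+1}\le C|x|^s$. Since $u=(2d-1)(p_d-p_d(0))$, part (a) holds with $B=(2d-1)B^\circ$ and $A=A^\circ-p_d(0)B$.

For part (b), put $\bar B=B-B(0)$. Then
\[
A+\bar Bp_d=A+p_d(0)\bar B+(2d-1)\bar Bq+(2d-1)\bar B(u-q).
\]
Let $A_\pm$ be $A+p_d(0)\bar B+(2d-1)\bar Bq_\pm$ truncated at degree $m$. Both products $\bar Bq_\pm$ are divisible by $x^2$, so $A_+'(0)=A_-'(0)$. The truncation costs at most $C|x|^s$. Both $|\bar B(u-q)|$ and $|u-q_+||u-q_-|$ are at most $C|x||u-q|$, so the claim follows from part (a).
\end{proof}

\subsubsection{Local Polynomial Fits}

The next lemma collects standard facts. For a fit on an interval $I$ of length $b$, let $|\Pi_IZ|$ be its largest absolute coefficient in the variable $(x-\inf I)/b$. For $y\in\mathbb R\cup\{\infty\}$, put $e_d(y)=\one\{Y\le y,D=d\}-\mu_d(y,X)$, where $\mu_d(\infty,\cdot)=p_d$.

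\begin{lemma}\label{lem:lp}
Under Assumption \ref{a:main} (i), $\PP(\cE_I^c)\le Ce^{-cnb}$. The following hold on $\cE_I$.\newline
(a) $\Pi_I$ is linear, reproduces polynomials of degree at most $p$, and satisfies
\[
|\Pi_IZ|\le\frac C{nb}\sum_{X_i\in I}|Z_i|\le C\max_{X_i\in I}|Z_i| .
\]
(b) If $f$ is nonrandom and $|f|\le1$ on $I$, then
\[
\E\Big[\sup_y|\Pi_I[f(X)e_d(y)]|^4\,\Big|\,X_1,\dots,X_n\Big]\le C(nb)^{-2}.
\]
\end{lemma}

\begin{proof}
The expectation of the matrix in $\cE_I$ lies between $\Sigma/L$ and $L\Sigma$. Each entry is a sum of independent terms bounded by $1/(nb)$, with total variance at most $L/(nb)$. Bernstein's inequality gives the probability bound. On $\cE_I$, the interval contains at most $2Lnb$ observations, and each coefficient of the fit is $\sum_{X_i\in I}\omega_iZ_i$ with $|\omega_i|\le C/(nb)$. This gives part (a).

For part (b), condition on the $X_i$ and symmetrize with independent random signs. Given the data, the symmetrized sums indexed by $y$ are partial sums of independent centered terms, arranged in the order of the $Y_i$. Doob's $L^4$ inequality bounds the fourth moment of their maximum by $C(\sum\omega_i^2)^2\le C(nb)^{-2}$.
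\end{proof}

In particular, if $|Z_i|\le f(X_i)$ for a nonrandom $f$, then the first bound in part (a) has expectation at most $Cb^{-1}\int_If$.

\subsubsection{The Pilot Estimator}

The following bound holds for all bandwidths at once, which is why the bandwidth search costs no logarithm.

\begin{lemma}\label{lem:pilot}
Let $\Lambda=\sup_{0<b\le1}\|\hat u-u\|_b$. Then $\E\Lambda^2\le C\lambda_n^2$ on $\cM(r_0)$.
\end{lemma}

\begin{proof}
We have $\Lambda\le2$, and $\cE_I$ fails for some cell with probability at most $C\ell^{-1}e^{-cn\ell}\le C\lambda_n^2$. We may therefore condition on a design for which all $\cE_I$ hold. The variables $\chi_I=\sup_I|\hat h-h|^2$ are then independent. Each cell lies on one side of zero, so Taylor's theorem and Lemma \ref{lem:lp} give
\[
\E\chi_I^2\le C\big(\ell^{4r_0}+(n\ell)^{-2}\big)\le C\lambda_n^4 .
\]
For $j\ge0$ with $2^j\ell\le1$, let $\bar\chi_j$ be the average of $\chi_I$ over the $2^{j+1}$ cells in $[-2^j\ell,2^j\ell]$. Then
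\[
\E\max_j\bar\chi_j\le\max_j\E\bar\chi_j+\sum_j\mathrm{Var}(\bar\chi_j)^{1/2}\le C\lambda_n^2\Big(1+\sum_{j\ge0}2^{-j/2}\Big).
\]
For every $b\le1$, the smallest $j\ge0$ with $2^j\ell\ge b$ satisfies $\|\hat h-h\|_b^2\le2\bar\chi_j$. Also $|\hat h(0)-h(0)|^2\le2\bar\chi_0$. Hence $\Lambda^2\le8\max_j\bar\chi_j$.
\end{proof}

\subsubsection{Inversion}

\begin{lemma}\label{lem:inv}
Let Assumption \ref{a:main} (iv) hold. For any functions $\hat F_0$ and $\hat F_1$, monotone or not,
\[
\|\hat\tau-\tau\|_\Theta\le\min\{4L,\ 8L\delta/a\},\qquad\delta=\max_d\sup_y|\hat F_d(y)-F_d(y)| .
\]
\end{lemma}

\begin{proof}
Clipping gives the bound $4L$, which suffices if $\delta>a/2$. Otherwise, the inclusions $\{F_d\ge\theta+\delta\}\subset\{\hat F_d\ge\theta\}\subset\{F_d\ge\theta-\delta\}$ give $Q_d(\theta-\delta)\le\hat Q_d(\theta)\le Q_d(\theta+\delta)$. Thus $|\hat Q_d-Q_d|\le L\delta$ on $\Theta$.
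\end{proof}

\subsection{Proof of Theorem \ref{th:wald}}\label{sec:pfwald}

Using half of the sample changes only the constants in the lemmas. For a nonrandom $b$, let $w(b)=(nb^3)^{-1/2}+b^{s-1}+\Delta(b)$ and
\[
N(b)=\one_{\cE_b}\max_d\sup_y\big|\sK[(\one\{Y\le y\}-F_d(y))\one\{D=d\}]\big| .
\]
The variable inside $\sK$ equals
\[
[\mu_d(y,X)-F_d(y)p_d(X)]+e_d(y)-F_d(y)e_d(\infty).
\]
Apply Lemma \ref{lem:div} (b) with a $q$ that attains $\Delta(b)$. The operator $\sK$ annihilates the piecewise polynomial $A_\pm$, and the bound on the remainder does not depend on $(y,d)$. By Lemma \ref{lem:lp} (a) and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:bias}
\E\Big[\one_{\cE_b}\max_d\sup_y\big|\sK[\mu_d(y,X)-F_d(y)p_d(X)]\big|\Big]\le C\big(b^{s-1}+\Delta(b)\big).
\end{equation}
Lemma \ref{lem:lp} (b) bounds the expected contribution of the other two terms by $C(nb^3)^{-1/2}$. Since $\sK[1-D]=-\sK D$, Lemma \ref{lem:inv} now yields
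\begin{equation}\label{eq:N}
\E N(b)\le Cw(b),\qquad\|\hat\tau-\tau\|_\Theta\le\frac{CN(b)}{|\sK D|}\quad\text{on }\cE_b\cap\{\sK D\ne0\}.
\end{equation}
These bounds apply to $b=\hat b$ conditionally on the first half of the sample. Note also that $|\hat\Delta(b)-\Delta(b)|\le\Lambda$ for all $b$.

\medskip\noindent\textbf{Part (i):}
The band always covers when $\hat R=4L$. Noncoverage therefore implies $CN(\hat b)>C_\alpha\hat w(\hat b)$. We have $w(\hat b)\le\hat w(\hat b)+\Lambda$ and $\hat w(\hat b)\ge\lambda_n$. By the conditional Markov inequality and Lemma \ref{lem:pilot}, the probability of noncoverage is at most
\[
\frac C{C_\alpha}\E\frac{w(\hat b)}{\hat w(\hat b)}\le\frac C{C_\alpha}\Big(1+\frac{\E\Lambda}{\lambda_n}\Big)\le\frac{C'}{C_\alpha},
\]
where $C'$ depends only on $(s,L,a,r_0)$. Take $C_\alpha=C'/\alpha$.

\medskip\noindent\textbf{Part (ii):}
The one-sided Taylor polynomials of $u$ of degree $m(\min\{r,s\})$ form a pair in $\cQ$. Hence $\Delta(b)\le Lb^{\min\{r,s\}}$. Let $\rho_1=\min\{r,s-1\}$, and take a grid point $b^*$ within a factor two of $n^{-1/(2\rho_1+3)}$. Then $w(b^*)\le Cn^{-\rho_1/(2\rho_1+3)}$ and
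\[
\hat w(\hat b)\le w(b^*)+\lambda_n+\Lambda,\qquad w(\hat b)\le\hat w(\hat b)+\Lambda .
\]
Since $\lambda_n=n^{-3r_0/(6r_0+3)}$, Lemma \ref{lem:pilot} gives
\begin{equation}\label{eq:w}
\E[\hat w(\hat b)+w(\hat b)]\le Cn^{-\rho/(2\rho+3)} .
\end{equation}

It remains to control the denominator. The rule differs from its one-sided linear approximations by at most $L|x|^{\min\{r,2\}}$. On $\cE_b$, Lemma \ref{lem:lp} (a) thus gives
\[
|\sK D|\ge\kappa-Cb^{\min\{r,2\}-1}-|\sK[D-h(X)]| .
\]
Choose $b_0>0$ so that the second term is at most $\kappa/4$ for $b\le b_0$. Let $\Omega=\cE_{\hat b}\cap\{|\sK D|\ge\kappa/2\}$. With constants that now depend on $\kappa$, Lemma \ref{lem:lp} and Markov's inequality give
\[
\PP(\Omega^c)\le\PP(\hat b>b_0)+C\,\E(n\hat b^3)^{-1/2}\le C\,\E\hat w(\hat b),
\]
where the last step uses $\hat w(\hat b)\ge\hat b^{s-1}+(n\hat b^3)^{-1/2}$. The sum $\|\hat\tau-\tau\|_\Theta+\hat R$ is at most $8L$ on $\Omega^c$, and at most $C(N(\hat b)+\hat w(\hat b))$ on $\Omega$. The claim follows from \eqref{eq:N} and \eqref{eq:w}. \qed

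\subsection{Proof of Theorem \ref{th:general}}\label{sec:pfgeneral}

\noindent\textbf{Step 1: an error bound on $\cM(r_0)$.}
Define
\[
W=(nb)^{-1/2}+b^s+\min_{q\in\cQ}\|u-q\|_b(\|u-q\|_b+\sigma_q).
\]
Fix a minimizing $q$, and let $A$ and $B=B_{y,d}$ be given by Lemma \ref{lem:div} (a). Then
\[
(\one\{Y\le y\}-B(X))\one\{D=d\}=A(X)+\mathrm{rem}(X)+e_d(y)-B(X)e_d(\infty),
\]
where, for all $(y,d)$,
\[
|\mathrm{rem}|\le C\big\{|x|^s+|u-q|\,(|u-q|+|q_+-q_-|)\big\}.
\]
On $\cE_b$, the operator $\sJ$ annihilates $A(X)$. Apply Lemma \ref{lem:lp} (a) and the Cauchy--Schwarz inequality to the remainder. Apply Lemma \ref{lem:lp} (b) with $f(x)=x^j$ to the last two terms, recalling that the coefficients of $B$ are bounded. We obtain a random variable $N\ge0$ with $\E N\le CW$ such that, on $\cE_b$,
\[
\big\|\sJ[(\one\{Y\le y\}-B_{y,d}(X))\one\{D=d\}]\big\|_b\le N\qquad\text{for all }(y,d).
\]

Write $\Phi B=\sJ[B(X)D]$, so that $\sJ[B(X)\one\{D=d\}]=(2d-1)\Phi B$. By the definition of $\hat B_{y,d}$, the polynomial $(2d-1)\Phi(\hat B_{y,d}-B_{y,d})$ is the orthogonal projection of the polynomial in the last display on the range of $\Phi$. Hence $\hat\sigma\|\hat B_{y,d}-B_{y,d}\|_b\le N$. Evaluating at zero and using Lemma \ref{lem:inv} gives
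\begin{equation}\label{eq:iv}
\|\hat\tau-\tau\|_\Theta\le CN/\hat\sigma\qquad\text{on }\cE_b\cap\{\hat\sigma>0\}.
\end{equation}

\medskip\noindent\textbf{Step 2: coverage.}
Let $\zeta=1+\Lambda/\lambda_n$, so that $\E\zeta^2\le C$ by Lemma \ref{lem:pilot}. For every $q$ we have $\|u-q\|_b\le\zeta(\|\hat u-q\|_b+\lambda_n)$, and therefore $W\le\zeta^2\hat W$. For $t>0$,
\[
\PP(N>t^2\hat W)\le\PP(N>tW)+\PP(\zeta^2>t)\le C/t .
\]
Together with \eqref{eq:iv}, this proves honesty for a large $C_\alpha$.

\medskip\noindent\textbf{Step 3: reductions.}
The two rate bounds are trivial if $\varepsilon_n=1$, so suppose $\varepsilon_n<1$. Then $\beta_1^{s-k}<\kappa$. If $r>s$, replace $r$ by $s$, as the procedure does. After this replacement $\beta_3\ge\beta_1$ and $\beta_2\ge n^{-1/(2s+2k+1)}\ge\beta_1$, so $\varepsilon_n$ equals the first term in \eqref{eq:eps}. Thus $\varepsilon_n$ has not increased, while the class $\cK$ has grown. We may therefore assume $r\le s$.

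Consider a structure in $\cK(r,k,\kappa)$. From now on, let $q\in\cQ$ be the pair of one-sided Taylor polynomials of $u$ of degree $m(r)$, where $k\le m(r)\le m$. Then $|u-q|\le Lb^r$ on $[-b,b]$. The coefficient of $(x/b)^k$ in $q_+-q_-$ is at least $\kappa b^k/k!$ in absolute value. Together with $b\le c_0\beta_3$, this gives
\begin{equation}\label{eq:sigma}
c\kappa b^k\le\sigma_q\le C,\qquad b^r\le c_0^{r-k}\kappa b^k\le Cc_0^{r-k}\sigma_q,
\end{equation}
with constants $c$ and $C$ that do not depend on $c_0$.

\medskip\noindent\textbf{Step 4: the first stage.}
The products $Bq_\pm$ have degree at most $2m-1$. On $\cE_b$, it follows that
\[
\Phi B=B(q_+-q_-)+\sJ[B(X)(u-q)(X)]+\sJ[B(X)(D-h(X))].
\]
A product of nonzero polynomials is nonzero. Rescaling and compactness of the unit spheres therefore give $\|B(q_+-q_-)\|_b\ge c_1\sigma_q\|B\|_b$, where $c_1>0$ depends only on $m$. The second term has norm at most $Cb^r\|B\|_b$. By \eqref{eq:sigma}, we can fix $c_0$ so that this is at most $c_1\sigma_q\|B\|_b/2$. By Lemma \ref{lem:lp} (b) with $f(x)=(x/b)^j$, the third term has norm at most $N'\|B\|_b$, where $\E N'\le C(nb)^{-1/2}$.

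Let $\Omega=\cE_b\cap\{N'\le c_1\sigma_q/4\}$. Then $\hat\sigma\ge c_1\sigma_q/4$ on $\Omega$. Moreover,
\begin{equation}\label{eq:omega}
\PP(\Omega^c)\le Ce^{-cnb}+\frac{C(nb)^{-1/2}}{\sigma_q}\le\frac{C(nb)^{-1/2}}{\sigma_q}\le C(n\kappa^2b^{2k+1})^{-1/2}\le C\varepsilon_n .
\end{equation}

\medskip\noindent\textbf{Step 5: rates.}
Since $b\le\beta_1$, we have $b^s\le(nb)^{-1/2}$. Since $b\le\beta_2$, we have $b^r\le\beta_2^r\le\varepsilon_n$. Since $r_0\ge1$, we have $\lambda_n^2\le n^{-2/3}\le(nb)^{-1/2}$. Insert the Taylor pair $q$ in $W$ and $\hat W$, and use $b^r\le C\sigma_q$ and $\|\hat u-q\|_b+\lambda_n\le Lb^r+\zeta\lambda_n$. This gives
\begin{align*}
W&\le C\big\{(nb)^{-1/2}+b^r\sigma_q\big\}\le C\sigma_q\varepsilon_n,\\
\hat W&\le C\zeta^2\big\{(nb)^{-1/2}+(b^r+\lambda_n)\sigma_q+\lambda_n^2\big\}\le C\zeta^2\sigma_q(\varepsilon_n+\lambda_n).
\end{align*}
By \eqref{eq:iv} and \eqref{eq:omega}, we conclude that
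\begin{align*}
\E\|\hat\tau-\tau\|_\Theta&\le4L\PP(\Omega^c)+CW/\sigma_q\le C\varepsilon_n,\\
\E\hat R&\le4L\PP(\Omega^c)+C\,\E\hat W/\sigma_q\le C(\varepsilon_n+\lambda_n).
\end{align*}
This completes the proof. \qed

\subsection{Proof of Proposition \ref{pr:fixed}}\label{sec:pffixed}

We superpose copies of Pair 2 at widely separated scales. The final averaging step is the usual one for individual lower bounds \citep[Chapter 3]{gkkw}.

For integers $n_1<n_2<\cdots$ to be chosen, put
\[
\ell_j=n_j^{-1/(2r+3)},\qquad\epsilon_j=\gamma2^{-j}\ell_j^r,\qquad\bar\epsilon_j=\sum_{i\ge j}\epsilon_i\in[\epsilon_j,2\epsilon_j],
\]
and define
\[
h(x)=\tfrac12+\tfrac18\max\{x,0\}+\sum_{i\ge1}\epsilon_i(1-\phi_{\ell_i}(x)).
\]
For small $\gamma\le1/8$, this rule takes values in $[1/2,3/4]$ and satisfies Assumption \ref{a:main} (ii), by \eqref{eq:scale}. The series and its derivative converge uniformly, because $\epsilon_i/\ell_i\le\gamma2^{-i}$. Thus $h$ has the stated differentiability and kink. Let
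\begin{align*}
f_j(x)&=\tfrac12+\bar\epsilon_j+\sum_{i<j}\epsilon_i(1-\phi_{\ell_i}(x)),\\
H_j(v,x)&=v\,(v-f_j(x))\,(v-f_j(x)-x/8).
\end{align*}
With $\psi_j=-\sum_{i\ge j}\epsilon_i\phi_{\ell_i}$, we have $H_j(h(x),x)=h(x)\psi_j(x)(\psi_j(x)+|x|/8)$. Since $|\psi_j|\le\bar\epsilon_j\le\ell_j^r/8$,
\begin{equation}\label{eq:Hj}
|H_j(h(x),x)|\le\ell_j^{r+1}\one\{|x|\le\ell_j\},\qquad|\partial_vH_j(h(0),0)|=\bar\epsilon_j-\bar\epsilon_j^{\,2}\ge\epsilon_j/2 .
\end{equation}

We choose the $n_j$ recursively. Given $n_1,\dots,n_{j-1}$, every H\"older norm of $H_j$ is bounded uniformly over the possible values $\bar\epsilon_j\in[0,1]$. We can therefore first pick $c_j\in(0,2^{-j}]$ such that, for all these values,
\[
c_j\big(\|H_j\|_{(s)}+\|\partial_vH_j\|_{(s)}+\|H_j\|_{(j)}\big)\le2^{-j-1},
\]
and then pick $n_j$ so large that $\eta_{n_j}\le\gamma2^{-j}c_j/32$. For each $\omega\in\{0,1\}^{\mathbb N}$, the function $H^\omega=\sum_j\omega_jc_jH_j$ is admissible and infinitely differentiable.

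Let $P_j(\omega)$ be the probability in the proposition under $S(h,H^\omega)$ at sample size $n_j$. Suppose $\omega$ and $\omega'$ differ only in coordinate $j$. By \eqref{eq:tv} and \eqref{eq:Hj}, the two laws of the sample satisfy $\delta^2\le8c_j^2$. By \eqref{eq:sep}, the two median effects differ by at least $c_j\epsilon_j/16\ge2\eta_{n_j}\ell_j^r$. Hence $P_j(\omega)+P_j(\omega')\ge1-\sqrt8\,c_j$. Draw the coordinates of $\omega$ by independent fair coins. The reverse Fatou lemma gives
\[
\E_\omega\limsup_jP_j(\omega)\ge\limsup_j\E_\omega P_j(\omega)\ge1/2 .
\]
Some $\omega$ therefore has $\limsup_jP_j(\omega)\ge1/2$, which proves the first part.

For the converse, let $b=n^{-1/5}$. Taking $q=0$ gives $\Delta(b)\le Lb$, so $w(b)\le Cn^{-1/5}$ when $s\ge2$. The rule differs from its one-sided linear approximations by $o(|x|)$, so Lemma \ref{lem:lp} shows that $\sK D$ converges in probability to $h'(0^+)-h'(0^-)\ne0$. The claim follows from \eqref{eq:N}. \qed

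\subsection{Proof of Proposition \ref{pr:pretest}}\label{sec:pfpretest}

Here $\lambda_n=n^{-1/3}$. Put $t_n=(\lambda_nv_n)^{1/2}$. Since $b^3/\lambda_n=(nb^9)^{1/3}$ and $\lambda_n/v_n=(nb^9)^{1/6}$, we have $b^3=o(\lambda_n)$, $\lambda_n=o(t_n)$, and $t_n=o(v_n)$.

On $\cM(3)$ we have $\hat\Delta(b)\le Lb^3+\Lambda$, so the first claim follows from Lemma \ref{lem:pilot} and Markov's inequality. For the second claim, consider a structure in $\cM(1)$. If $\Delta(b)>2t_n$, then $\PP(\mathcal A_n)\le\PP(\Lambda>t_n)\le C\lambda_n/t_n$. If $\Delta(b)\le2t_n$, then \eqref{eq:bias} gives $\PP(\mathrm{Bias}_n>\eta v_n)\le C(b^3+t_n)/(\eta v_n)$. Both bounds tend to zero and do not depend on the structure. \qed

\end{document}
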